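# How Much Confounding Can a Fixed Effect Leave? Asymptotically Sharp Bounds for Dynamic Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average effects of current treatment on the treated when the mean untreated outcome is an unrestricted function of the observed history plus a fixed effect, and treatment may respond to both. The model contains sequential exchangeability and the autoregressive model of Marx, Tamer, and Tang (2024). With one initial untreated period and strict overlap afterwards, we bound the bias from adjusting for history by a Hardy-type inequality that has no sensitivity parameter. We then show that the bound is asymptotically attained at every observed distribution that meets moment conditions and has long-run averages. With $T$ periods, the identified set for the pooled effect has asymptotic radius $K\log T/(2T)$, where $K$ is an explicit function of the observed distribution. Among continuous weight profiles that vanish at least linearly at the start of the panel, the smallest radius is $\pi K/(2T)$, attained by sine-squared weights. Finally, with $k$ fixed effects and unknown bounded loadings, the pooled radius is $O(k\log T/T)$. It is asymptotically $k$ times the additive radius when propensity scores and outcome variances are constant.

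## 1 Introduction

Panel studies of reversible treatments, such as democracy or exporting, face two sources of selection. Treatment responds to past outcomes, and it is related to permanent traits that the researcher does not see. Marx, Tamer, and Tang (2024, henceforth MTT) analyze two ways to proceed. Sequential exchangeability (Robins, 1986) lets outcomes depend on the observed history in any way, but excludes confounding by permanent traits. An autoregressive model for untreated outcomes allows a fixed effect. In that model, given a restriction on gains and a rank condition, MTT's Proposition 4 identifies effects on the first-time treated with instruments in the style of Arellano and Bond (1991). MTT leave open what can be learned when exchangeability holds only given unobservables.

We ask how far the two approaches can be combined. We keep the unrestricted dynamics of the first and the additive fixed effect of the second. We assume throughout that all units are untreated in period 1 and that propensity scores are bounded away from zero and one afterwards.

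Our first result holds for every panel length. Adjusting for history is biased in period $t$ only if treatment in that period reveals something about the fixed effect. What it reveals becomes part of the history and cannot confound later comparisons. Outcomes reveal the fixed effect as well. Proposition 1 turns these two facts into a joint restriction on the biases of all periods, whose right side depends only on the observed distribution.

Our main result is a matching lower bound. Fix any observed distribution whose outcome innovations have conditional variances bounded below and conditional fourth moments bounded above. We construct models with a fixed effect that reproduce this distribution exactly. If the distribution also has long-run averages, these models attain the upper bound as $T\to\infty$. Propositions 2 and 3 give the radius of the identified set around the history-adjusted estimand:

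| Average effect on the treated | Radius |
|---|---|
| In one period $t$, for any $T\ge t$ | of order $t^{-1/2}$ |
| Pooled over all periods | $\sim K\log T/(2T)$ |
| With weights $w(t/T)$, where $w$ is continuous, $w(u)=O(u)$ and $\int w=1$ | $\sim KJ(w)/T$ |
| With the best such profile, $w(u)=2\sin^2(\pi u/2)$ | $\sim \pi K/(2T)$ |

The constant $K$ is computed from propensity scores and conditional variances. The functional $J$ is the same for every distribution. It is the support function of the set of paths $\beta$ that satisfy the Hardy inequality $\int\beta^2\varphi^2\le\int\varphi'^2$ whenever $\varphi(0)=0$. Consequently, no estimator in this model has smaller worst-case error, to first order, than adjustment for history, whatever the number of units. Proposition 4 extends the pooled result to several fixed effects with unknown bounded loadings.

The closest earlier work is Arkhangelsky and Hirshberg (2023), who study synthetic control at a single adoption date under selection on fixed effects and past outcomes. They note that in the two-way model, $t$ past outcomes predict the fixed effect with mean squared error of order $1/t$. That is the idea behind our single-period upper bound. Applied period by period to an unrestricted treatment rule, it gives only order $T^{-1/2}$ for the pooled effect. Zhang (2026) and Wang and Xu (2026) obtain asymptotically unbiased estimators from long pre-treatment histories, under Markov or autoregressive restrictions that we do not impose. Bica, Alaa, and van der Schaar (2020) and Hatt and Feuerriegel (2021) recover confounders from treatment sequences by modeling the assignment. We are not aware of an earlier characterization of the identified set, or of its rate, when both the dynamics and the assignment are unrestricted.

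Our work also relates to partial identification with feedback. Chamberlain (2022) shows that average effects can fail to be identified in short panels, and Bonhomme (2025) surveys subsequent work. Chernozhukov, Fernández-Val, Hahn, and Newey (2013) derive bounds that shrink with $T$ under time homogeneity. Sensitivity analyses such as Namkoong et al. (2020) and Tan (2023) allow general confounders, but require the researcher to cap their influence on treatment.

Several ideas in the proofs are borrowed. That acting on private information uses it up is central to Mertens and Zamir (1977) and Kyle (1985). The link between Hardy inequalities and differential equations is classical (Beesack, 1961). Our lower bound on posterior variance follows the van Trees argument with a cosine-squared prior (Gill and Levit, 1995). The determinant bound in Proposition 4 goes back to Lai and Wei (1982).

Section 2 sets out the model, Section 3 gives the upper bound, and Section 4 shows that it is asymptotically sharp. Section 5 treats several fixed effects and Section 6 concludes. Proofs are in Appendices A and B.

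## 2 A Dynamic Framework with a Fixed Effect

A unit has an initial condition $Y_0$, binary treatments $D_t$, and potential outcomes $Y_t(d^t)$ indexed by its treatment history $d^t=(d_1,\dots,d_t)$. All potential outcomes have finite second moments. The observed outcome is $Y_t=Y_t(D^t)$. Write $H_t=(Y_0,D_1,Y_1,\dots,D_t,Y_t)$ for the history after period $t$, and $G_t=(H_{t-1},D_t)$ for the history just before $Y_t$ is realized. Define
$$Y_t^0=Y_t(D^{t-1},0),\qquad \tau_t=Y_t(D^{t-1},1)-Y_t^0 .$$

**Assumption 1 (Exchangeability given a fixed effect).** There are functions $f_t$ and a random variable $\alpha$ with $\mathrm E\alpha^2<\infty$ such that, for $t\ge1$,
$$\mathrm E[Y_t^0\mid H_{t-1},D_t,\alpha]=f_t(H_{t-1})+\alpha .\tag{1}$$

Mean sequential exchangeability (MTT, Assumption 2b) implies (1) with $\alpha=0$. The autoregressive model (MTT, Assumption 5) implies (1) with $f_t=\gamma Y_{t-1}+\theta_t$. Treatment may depend on the history, on $\alpha$, and on the gain $\tau_t$. We also consider the following restriction, which is implied by MTT's Assumption C.2 in their model.

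**Assumption 2 (Gains).** $\mathrm E[\tau_t\mid H_{t-1},D_t=1,\alpha]=\mathrm E[\tau_t\mid H_{t-1},D_t=1]$.

Sections 3 and 4 cover two models at once. In the model with Assumption 1 alone, set $S_t=1-D_t$. In the model with both assumptions, set $S_t=1$. Thus $S_t=1$ when the observed outcome is known to contain $\alpha$.

Let $P$ be the distribution of the observed sequence, of which the researcher sees $H_T$. Define
$$p_t=\Pr(D_t=1\mid H_{t-1}),\qquad r_t=\frac{p_t}{1-p_t},\qquad \mu_t(d)=\mathrm E[Y_t\mid H_{t-1},D_t=d],$$
$$e_t=Y_t-\mu_t(D_t),\qquad s_t^2=\mathrm E[e_t^2\mid G_t],\qquad q_t=S_t/s_t^2 .$$

**Assumption 3 (Observed distribution).** For some $c\in(0,1)$, almost surely:

(a) $D_1=0$, and $c\le p_t\le 1-c$ for $t\ge2$.

(b) $s_t^2\ge c$ and $\mathrm E[e_t^4\mid G_t]\le 1/c$ for $t\ge1$.

(c) $T^{-1}\sum_{t\le T}q_t\to Q$ and $T^{-1}\sum_{t\le T}r_t\to R$ for some random variables $Q,R$, and $T^{-1}\sum_{t\le T}\mathrm ED_t\to\bar p$.

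By the ergodic theorem, part (c) holds if $(q_t,r_t)$ differs from a bounded stationary sequence by terms that vanish almost surely. The limits may vary across units, so permanent heterogeneity in the data is allowed.

For nonrandom weights $w=(w_t)_{t\le T}$ with $\sum_t w_t\mathrm ED_t>0$, the target and its history-adjusted counterpart are
$$\mathrm{ATT}(w)=\frac{\sum_t w_t\mathrm E[D_t\tau_t]}{\sum_t w_t\mathrm ED_t},\qquad \mathrm{ATT}^{SE}(w)=\frac{\sum_t w_t\mathrm E[D_t(Y_t-\mu_t(0))]}{\sum_t w_t\mathrm ED_t}.$$
The two agree under sequential exchangeability. The *pooled* effect has $w_t=1$ for all $t$.

A data generating process (DGP) is a joint distribution of potential outcomes, treatments, and $\alpha$. It is *compatible* if it satisfies the model through period $T$ and gives $H_T$ the same distribution as $P$. The identified set $\mathcal I_T(w)$ collects the values of $\mathrm{ATT}(w)$ over compatible DGPs.

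## 3 Bounding the Bias from Adjusting for History

Let $B_t=\mathrm E[D_t(Y_t-\mu_t(0)-\tau_t)]$, so that
$$\mathrm{ATT}^{SE}(w)-\mathrm{ATT}(w)=\frac{\sum_t w_tB_t}{\sum_t w_t\mathrm ED_t}.\tag{2}$$
Let $m_t$ and $v_t$ be the mean and variance of $\alpha$ given $H_{t-1}$, and let $m_t^+$ and $v_t^+$ be those given $G_t$. Set $\Delta_1=0$, and for $t\ge2$ define the selection gap
$$\Delta_t=\mathrm E[\alpha\mid H_{t-1},D_t=1]-\mathrm E[\alpha\mid H_{t-1},D_t=0].$$

**Lemma 1.** *Under Assumption 3(a), every compatible DGP satisfies $B_t=\mathrm E[p_t\Delta_t]$, and $\mathrm E[e_t\mid G_t,\alpha]=\alpha-m_t^+$ on the event $\{S_t=1\}$.*

The second statement says that the part of the fixed effect not yet revealed enters the next outcome innovation. This limits the selection gaps jointly.

**Proposition 1 (A Hardy inequality for selection gaps).** *Suppose Assumption 3(a) holds. Let $0=\psi_1<\psi_2\le\dots\le\psi_T$ be bounded, where $\psi_{t+1}$ is a function of $G_t$ and $\psi_{t+1}=\psi_t$ when $S_t=0$. Every compatible DGP satisfies*
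$$\sum_{t=2}^T\mathrm E\big[\psi_t^2\,p_t(1-p_t)\Delta_t^2\big]\le\sum_{t=1}^{T-1}\mathrm E\Big[s_t^2\,\frac{(\psi_{t+1}^2-\psi_t^2)^2}{4\psi_{t+1}^2}\Big]\le\sum_{t=1}^{T-1}\mathrm E\big[s_t^2(\psi_{t+1}-\psi_t)^2\big].\tag{3}$$
*Consequently, for any real numbers $w_t$,*
$$\Big(\sum_t w_tB_t\Big)^2\le \mathrm E\Big[\sum_{t=2}^T\frac{w_t^2r_t}{\psi_t^2}\Big]\;\mathrm E\Big[\sum_{t=1}^{T-1}s_t^2(\psi_{t+1}-\psi_t)^2\Big].\tag{4}$$

The right side of (4) is determined by $P$. It involves neither the variance of $\alpha$ nor the strength of selection on $\alpha$.

**Example 1 (Equality with two periods).** Let $\xi_1,\xi_2$ be independent fair signs and let $Y_0=0$. Set $\alpha=s(\xi_1+\xi_2)/2$, $Y_1=s\xi_1$, and $D_2=1\{\xi_2=1\}$. Let the period-2 outcome be $\alpha$ plus independent noise, regardless of treatment. By symmetry $\mathrm E[Y_1\mid\alpha]=\alpha$, so Assumptions 1 and 2 hold. Here $\Delta_2=s$. With $\psi_2=1$, the first two expressions in (3) both equal $s^2/4$. □

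**Example 2 (A closed form for every $T$).** Impose Assumptions 1 and 2. Suppose that $p_t=p$ for $t\ge2$ and that $\mathrm Es_t^2\le s^2$. Take $\psi_t=\sin\frac{\pi(t-1)}{2T-1}$ and $w_t=\psi_t^2$. Then $\psi_{T+1}=\psi_T$ and
$$2\psi_t-\psi_{t-1}-\psi_{t+1}=4\sin^2\!\Big(\frac{\pi}{4T-2}\Big)\psi_t .$$
Summation by parts in (4) gives
$$\big|\mathrm{ATT}(w)-\mathrm{ATT}^{SE}(w)\big|\le\frac{2s}{\sqrt{p(1-p)}}\,\sin\frac{\pi}{4T-2}.$$
For $p=1/2$ the bound is below $0.17s$ at $T=20$ and below $0.064s$ at $T=50$. □

## 4 Sharpness at Every Observed Distribution

### 4.1 Adding a Fixed Effect without Changing the Data

A lower bound requires a DGP that reproduces $P$ exactly and in which outcomes load on $\alpha$ with coefficient exactly one. We obtain both by reweighting each conditional distribution of $P$ by a factor that is linear in $\alpha$ and centered at its current posterior mean.

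**Lemma 2.** *Suppose Assumption 3(a)–(b) holds, and fix $\delta\in(0,1/2]$. There are functions $x_t$ of $H_t$, bounded in absolute value by a constant $\bar x=\bar x(\delta,c)$, such that*
$$\mathrm E[x_t\mid G_t]=0,\qquad \mathrm E[x_te_t\mid G_t]=S_t,\qquad \mathrm E[x_t^2\mid G_t]\le(1+\delta)q_t.\tag{5}$$
*Take any $\eta>0$ and functions $\ell_t$ of $H_{t-1}$ with $2\eta\bar x\le\delta$ and $2\eta|\ell_t|\le c\delta$. Put $y_t=\ell_t(D_t-p_t)/(1-p_t)$. There is a compatible DGP with $|\alpha|<\eta$ in which*
$$\Pr(D_t=1\mid H_{t-1},\alpha)=p_t[1+\ell_t(\alpha-m_t)],\qquad p_t\Delta_t=\ell_tr_tv_t,\tag{6}$$
$$v_t\ge\Big(A_t+(1-\delta)^{-2}\sum_{j<t}(x_j^2+y_j^2)\Big)^{-1},\tag{7}$$
*where $A_t>0$ and $\mathrm EA_t=\pi^2/\eta^2$. If all $\ell_t$ are multiplied by $\omega\in[-1,1]$, each $B_t$ is continuous in $\omega$.*

In this DGP treatment is sequentially randomized given $\alpha$ and the history. The lower bounds below therefore persist if exchangeability given $\alpha$ is strengthened from mean independence to full independence.

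### 4.2 The Size of the Identified Set

We begin with the effect in a single period.

**Proposition 2 (One period).** *Suppose Assumption 3(a)–(b) holds. There are constants $C_1,C_2>0$, depending only on $c$, with the following property. If $w$ puts all weight on a period $t$ with $2\le t\le T$, then*
$$\big[-C_1t^{-1/2},\,C_1t^{-1/2}\big]\subset\mathcal I_T(w)-\mathrm{ATT}^{SE}(w)\subset\big[-C_2t^{-1/2},\,C_2t^{-1/2}\big].$$

Averages over periods are much better identified, because no DGP is close to the worst case in many periods at once. Say that $\mathcal I_T(w)$ has *radius* $h_T$ if, for every $\varepsilon\in(0,1)$ and all large $T$,
$$(1-\varepsilon)[-h_T,h_T]\subset\mathcal I_T(w)-\mathrm{ATT}^{SE}(w)\subset(1+\varepsilon)[-h_T,h_T].$$
Let $\mathcal B$ be the set of measurable functions $\beta$ on $(0,1)$ such that
$$\int_0^1\beta^2\varphi^2\le\int_0^1\varphi'^2\quad\text{for all absolutely continuous }\varphi\text{ with }\varphi(0)=0.\tag{8}$$
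A *profile* is a continuous function $w$ on $[0,1]$ with $w(u)/u$ bounded. Define
$$J(w)=\sup_{\beta\in\mathcal B}\int_0^1w\beta,\qquad K=\frac{1}{\bar p}\,\mathrm E\sqrt{R/Q}.$$
Taking $\varphi(u)=u$ in (8) shows that $J(w)$ is finite.

**Proposition 3 (Averages over periods).** *Suppose Assumption 3 holds. In each of the two models:*

1. *If $w_t=w(t/T)$ for a profile with $\int_0^1w=1$, the identified set has radius $KJ(w)/T$.*
2. *Every such profile has $J(w)\ge\pi/2$, and $w(u)=2\sin^2(\pi u/2)$ has $J(w)=\pi/2$.*
3. *The identified set for the pooled effect has radius $K\log T/(2T)$.*

The following intuition explains the set $\mathcal B$. Let $v(u)$ and $\beta(u)$ be the rescaled posterior variance of $\alpha$ and the rescaled bias at time $uT$. Outcomes reduce the variance at rate at least $v^2$, and selection reduces it at rate $\beta^2$, so $v'\le -v^2-\beta^2$. A bias path is sustainable if $v$ stays nonnegative until the panel ends, and (8) is the variational form of that requirement.

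Two classical inequalities supply the constants. Wirtinger's inequality says that the largest constant path in $\mathcal B$ is $\pi/2$. Hardy's inequality says that $1/(2u)$ belongs to $\mathcal B$, and its integral over $(1/T,1)$ is $\tfrac12\log T$.

**Remark 1 (Limits on any estimator).** Compatible DGPs generate the same data. With independent draws of any number of units, every estimator therefore has worst-case mean absolute error at least $(1-o(1))h_T$ over them. The estimand $\mathrm{ATT}^{SE}(w)$ attains this. Sine-squared weights change the target, but they keep it a convex average of effects. They bring the worst-case bias down to $1/T$, the order of the bias in Nickell (1981).

**Remark 2 (What the restriction on gains buys).** Assumption 2 affects only $Q$, so it changes the constant and not the rates. With constant $p_t=p$ and $s_t=s$, it lowers $K$ from $s/((1-p)\sqrt p)$ to $s/\sqrt{p(1-p)}$.

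**Remark 3 (First-time treated).** With $\ell_t$ a small positive constant, (6) and (7) give $\Delta_t>0$ after almost every history for $t\ge2$. With $\ell_t=0$ they give $\Delta_t=0$. Under Assumptions 1 and 2, the effect on the first-time treated is thus not point identified at any $P$ satisfying Assumption 3(a)–(b). The conclusion of MTT's Proposition 4 does not extend to this model.

## 5 Several Fixed Effects with Unknown Loadings

The pooled rate does not depend on the fixed effect being scalar or additive. In this section gains are unrestricted, $S_t=1-D_t$, and the following replaces Assumption 1.

**Assumption 4.** For given $k\ge1$ and $\bar v>0$, there are a random vector $\alpha\in\mathbb R^k$ with finite covariance matrix $\Sigma$, and functions $f_t$ and $\lambda_t$ of $H_{t-1}$, such that almost surely
$$\mathrm E[Y_t^0\mid H_{t-1},D_t,\alpha]=f_t+\lambda_t'\alpha,\qquad \lambda_t'\Sigma\lambda_t\le\bar v .$$

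This covers interactive fixed effects and random coefficients on bounded functions of past outcomes. The loadings are unknown and may be arbitrarily weak.

**Proposition 4.** *Consider the model of Assumption 4, and suppose Assumption 3(a)–(b) holds.*

1. *Let $\rho$ be a constant with $r_t\le\rho^2\,\mathrm E[q_t\mid H_{t-1}]$ almost surely for all $t$. Uniformly over compatible DGPs,*
$$\sum_{t\le T}|B_t|\le\big(\rho k/2+o(1)\big)\log T .$$
2. *If $p_t=p$ for $t\ge2$ and $s_t=s$ on $\{D_t=0\}$, the identified set for the pooled effect has radius $kK\log T/(2T)$, where $K=s/((1-p)\sqrt p)$.*

A finite $\rho$ exists under Assumption 3(a)–(b). The bound $\bar v$ does not enter the leading term.

## 6 Conclusion

Allowing both a fixed effect and unrestricted dynamics rules out point identification. Under strict overlap and the moment and averaging conditions above, the loss in a long panel can be computed exactly to first order from the observed distribution, and adjusting for history is minimax to that order.

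The results concern identification of the effects of current treatment. They do not cover absorbing treatments, which violate overlap, or the estimation of conditional means given long histories. The upper bound holds for every $T$, but its general sharpness is established only as $T\to\infty$.

## Appendix A: Proofs in Section 3

Write $b_t=\sqrt{p_t(1-p_t)}\,\Delta_t$.

**Proof of Lemma 1.** By (1),
$$\mathrm E[Y_t^0\mid H_{t-1},D_t=d]=f_t+\mathrm E[\alpha\mid H_{t-1},D_t=d].$$
For $d=0$ the left side is $\mu_t(0)$. Since $D_t(Y_t-\tau_t)=D_tY_t^0$, we get $B_t=\mathrm E[D_t(Y_t^0-\mu_t(0))]=\mathrm E[p_t\Delta_t]$.

On $\{S_t=1\}$, the difference $\mathrm E[Y_t\mid G_t,\alpha]-\alpha$ is a function of $G_t$. This follows from Assumption 1 when $D_t=0$, and from Assumptions 1 and 2 when $D_t=1$. Averaging over $\alpha$ shows that the function is $\mu_t(D_t)-m_t^+$. ∎

**Proof of Proposition 1.** By the law of total variance,
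$$\mathrm E[v_t^+\mid H_{t-1}]=v_t-b_t^2.\tag{A1}$$
Let $a_t=(\psi_{t+1}^2-\psi_t^2)/(2\psi_{t+1}^2)$. This is a function of $G_t$ that vanishes when $S_t=0$. When $S_t=1$, Lemma 1 gives $\mathrm E[(\alpha-m_t^+)e_t\mid G_t]=v_t^+$. Because $m_t^++a_te_t$ is a function of $H_t$,
$$\mathrm E[v_{t+1}\mid G_t]\le\mathrm E[(\alpha-m_t^+-a_te_t)^2\mid G_t]=(1-2a_t)v_t^++a_t^2s_t^2 .$$
Multiply by $\psi_{t+1}^2$ and note that $\psi_{t+1}^2(1-2a_t)=\psi_t^2$, which is a function of $H_{t-1}$. Taking expectations and using (A1),
$$\mathrm E[\psi_{t+1}^2v_{t+1}]\le\mathrm E[\psi_t^2v_t]-\mathrm E[\psi_t^2b_t^2]+\mathrm E[\psi_{t+1}^2a_t^2s_t^2].$$
Sum over $t<T$, and use $\psi_1=0$ and $v_T\ge b_T^2$. This gives the first inequality in (3). The second holds because $\psi_{t+1}+\psi_t\le2\psi_{t+1}$. Finally, $B_t=\mathrm E[\sqrt{r_t}\,b_t]$, so (4) follows from (3) and the Cauchy–Schwarz inequality. ∎

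## Appendix B: Proofs in Sections 4 and 5

Constants $C$ may change between lines and never depend on $t$ or $T$. Assumption 3(b) implies $s_t^2\le1/c$ and $c(1-D_t)\le q_t\le1/c$.

**Proof of Lemma 2.**

*(The functions $x_t$.)* Let $\bar e_t=e_t1\{|e_t|\le L\}$ and $\bar s_t^2=\mathrm E[\bar e_t^2\mid G_t]$. The fourth-moment bound gives $\bar s_t^2\ge s_t^2-1/(cL^2)$. We can therefore choose $L=L(\delta,c)$ so that $\bar s_t^2\ge s_t^2/(1+\delta)$. Then
$$x_t=S_t\big(\bar e_t-\mathrm E[\bar e_t\mid G_t]\big)/\bar s_t^2$$
satisfies (5), and $|x_t|\le\bar x\equiv4L/c$.

*(The observed distribution.)* Draw $Y_0$ from $P$. Independently, draw $\alpha$ from the density
$$\nu_0(a)=\eta^{-1}\cos^2\frac{\pi a}{2\eta},\qquad |a|<\eta .$$
Generate $D_1,Y_1,D_2,Y_2,\dots$ in turn as follows. At each step, let $\nu$ be the density of $\alpha$ given the variables observed so far, and let $m$ be its mean. Let $\zeta=y_t$ if the next variable is $D_t$, and $\zeta=x_t$ if it is $Y_t$. Given $\alpha=a$, draw the next variable from its conditional distribution under $P$, reweighted by
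$$1+(a-m)\zeta .$$
Since $|a-m|\le2\eta$ and $|y_t|\le|\ell_t|/c$, this factor lies in $[1-\delta,1+\delta]$. It defines a probability distribution because $\zeta$ has conditional mean zero under $P$.

For every value of $\zeta$,
$$\int[1+(a-m)\zeta]\,\nu(a)\,da=1 .$$
So, given the observed past, the next variable has the same distribution as under $P$, and the updated density of $\alpha$ is $[1+(a-m)\zeta]\nu(a)$. By induction the observed distribution is $P$.

*(Potential outcomes.)* Let $W_t,W_t'$ be independent uniform variables, independent of $(Y_0,\alpha)$. Generate $D_t$ from $W_t'$ with the reweighted probability at the realized history. For $d_1=0$, define $Y_t(d^t)$ recursively as the $W_t$-quantile of the reweighted outcome distribution. That distribution is evaluated at $\alpha$, the treatments $d^t$, and the earlier potential outcomes along $d^t$. For $d_1=1$, which is never realized, copy the potential outcomes with $d_1=0$.

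By overlap, the distribution of each potential path with $d_1=0$ has a bounded density with respect to $P$ restricted to $\{D^t=d^t\}$. So the potential outcomes are well defined almost surely and have finite second moments. Since $W_t$ is independent of $(G_t,\alpha)$,
$$\mathrm E[Y_t(D^{t-1},d)\mid G_t,\alpha]=\mu_t(d)+S_t(d)\,[\alpha-m_t^+(d)]$$
for $d=0$, and also for $d=1$ when $t\ge2$. Here $S_t(d)$ and $m_t^+(d)$ are the values at $D_t=d$, and we used (5). The case $d=0$ gives Assumption 1. When $S_t\equiv1$, subtracting the two cases gives Assumption 2.

*(Selection.)* The first equality in (6) holds by construction. The updated density gives $m_t^+=m_t+v_ty_t$. Hence $\Delta_t=\ell_tv_t/(1-p_t)$ for $t\ge2$, which is the second equality. For $t=1$ both of its sides are zero.

*(Posterior variance.)* Let $\nu$ be the density of $\alpha$ given $H_{t-1}$, and put $U=-\log\nu$ and $U_0=-\log\nu_0$. The density $\nu$ is $\nu_0$ times the earlier reweighting factors, so
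$$U''\le U_0''+(1-\delta)^{-2}\sum_{j<t}(x_j^2+y_j^2),\qquad U_0''(a)=\frac{\pi^2}{2\eta^2}\sec^2\frac{\pi a}{2\eta}.$$
Both $\nu$ and $\nu'$ vanish at $\pm\eta$. Integration by parts gives
$$\int(a-m_t)U'\nu=1,\qquad \int U'^2\nu=\int U''\nu .$$
By Cauchy–Schwarz, $v_t\int U''\nu\ge1$. This proves (7) with $A_t=\mathrm E[U_0''(\alpha)\mid H_{t-1}]$, whose mean is $\int U_0''\nu_0=\pi^2/\eta^2$.

*(Continuity.)* Replace $\ell_t$ by $\omega\ell_t$. By induction, the posterior moments at each history are polynomials in $\omega$. Also $v_t\le\eta^2$, and the observed distribution does not depend on $\omega$. Thus $B_t=\omega\,\mathrm E[\ell_tr_tv_t]$ is continuous by bounded convergence. ∎

The next three lemmas are used for Propositions 2 to 4. Let $N_t=\sum_{j<t}(1-D_j)$, so that $N_t\ge1$ for $t\ge2$.

**Lemma B.1.** *Under Assumption 3(a), $\Xi=\sup_{t\ge2}t/N_t$ satisfies $\mathrm E\,\Xi^2\le C(c)$. Under all of Assumption 3, $Q,R\in[c^2/2,1/c]$ almost surely.*

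**Proof.** Let $E_t=\{N_t\le c(t-1)/2\}$. Since $1-p_j\ge c$, the Azuma–Hoeffding inequality gives $\Pr(E_t)\le\exp(-c^2(t-1)/8)$. Moreover,
$$\Xi^2\le16/c^2+\sum_{t\ge2}t^21_{E_t},$$
which proves the first claim. By the Borel–Cantelli lemma only finitely many $E_t$ occur, so $Q\ge c^2/2$. The other bounds are immediate. ∎

Under Assumption 3, let $Q_t$ and $R_t$ be the averages of $q_j$ and $r_j$ over $j<t$, truncated to $[c^2/2,1/c]$, with $Q_1=R_1=1$. They are functions of $H_{t-1}$ and converge almost surely to $Q$ and $R$.

**Lemma B.2.** *Let $a_t$ be a bounded real sequence with $T^{-1}\sum_{t\le T}a_t\to a$, and let $\gamma_t\to\gamma$.*

*(i) Let $F$ be bounded and continuous on $(0,1]$. Let $F_{tT}$ be uniformly bounded, with $\max_{\varepsilon T\le t\le T}|F_{tT}-F(t/T)|\to0$ for every $\varepsilon>0$. Then $T^{-1}\sum_{t\le uT}a_t\gamma_tF_{tT}\to a\gamma\int_0^uF$, uniformly in $u\in[0,1]$.*

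*(ii) $T^{-1/2}\sum_{t\le T}a_t\gamma_tt^{-1/2}\to2a\gamma$ and $(\log T)^{-1}\sum_{t\le T}a_t\gamma_t/t\to a\gamma$.*

**Proof.** We have $\sum_{t\le n}a_t\gamma_t=a\gamma n+o(n)$. This gives (i) when $F_{tT}=F(t/T)$ for a step function $F$. In general, approximate $F$ uniformly on $[\varepsilon,1]$ by step functions, and note that the terms with $t<\varepsilon T$ contribute $O(\varepsilon)$. Summation by parts gives (ii). ∎

**Lemma B.3.** *Suppose Assumption 3(a)–(b) holds, and fix $\varepsilon>0$ and $\bar\ell<\infty$. For functions $\ell_t$ of $H_{t-1}$ with $0\le\ell_t\le\bar\ell$, put*
$$I_t=\varepsilon t+(1+\varepsilon)\sum_{j<t}(q_j+\ell_j^2r_j).$$
*There is $C=C(\varepsilon,\bar\ell,c)$ such that, for any weights, $\sum_tw_tB_t$ takes every value in $[-L_T,L_T]$ over compatible DGPs, where*
$$L_T=\sum_{t\le T}|w_t|\Big(\mathrm E\Big[\frac{\ell_tr_t}{I_t}\Big]-Ct^{-3/2}\Big).$$

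**Proof.** Choose $\delta$ with $(1+\delta)(1-\delta)^{-2}\le1+\varepsilon$. Then choose $\eta=\eta(\delta,\bar\ell,c)$ small enough for Lemma 2. Apply that lemma with slopes $\omega\,\mathrm{sgn}(w_t)\ell_t$, where $\mathrm{sgn}(0)=1$.

For $\omega=\pm1$ we have $\mathrm E[y_j^2\mid H_{j-1}]=\ell_j^2r_j$. The sum
$$Z_t=\sum_{j<t}\big(y_j^2-\mathrm E[y_j^2\mid H_{j-1}]+x_j^2-\mathrm E[x_j^2\mid G_j]\big)$$
is a martingale with bounded increments, so $\mathrm E|Z_t|\le C\sqrt t$. By (5) and (7),
$$v_t\ge\frac1{I_t+A_t+4|Z_t|}\ge\frac1{I_t}-\frac{A_t+4|Z_t|}{\varepsilon^2t^2}.$$
The last fraction has mean at most $Ct^{-3/2}$. By (6), for $\omega=\pm1$,
$$\omega\sum_tw_tB_t=\sum_t|w_t|\,\mathrm E[\ell_tr_tv_t]\ge L_T .$$
Continuity in $\omega$ gives the intermediate values. ∎

**Proof of Proposition 2.**

*(Upper bound.)* Take $\psi_t=N_t$ in (3) to get $\sum_{t\le T}\mathrm E[N_t^2b_t^2]\le T/c$. By Cauchy–Schwarz and Lemma B.1,
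$$B_t^2\le\mathrm E[r_t/N_t^2]\;\mathrm E[N_t^2b_t^2]\le Ct^{-2}\,\mathrm E[N_t^2b_t^2].$$
Hence every compatible DGP satisfies
$$\sum_{t\le T}t^2B_t^2\le CT.\tag{B1}$$
Applying (B1) to the first $t$ periods gives $|B_t|\le Ct^{-1/2}$.

*(Lower bound.)* Use Lemma 2 with $\delta=1/2$, $\eta=1/(4\bar x\sqrt t)$, $\ell_t=\omega c/(4\eta)$, and $\ell_j=0$ for $j\ne t$. By (7) and Jensen's inequality,
$$\mathrm Ev_t\ge(\pi^2/\eta^2+4t\bar x^2)^{-1}\ge1/(Ct).$$
Since $r_t\ge c$, (6) gives $\omega B_t\ge t^{-1/2}/C$ for $\omega=\pm1$. Continuity in $\omega$ fills the interval. Both inclusions now follow from (2) and $c\le\mathrm ED_t\le1$. ∎

**Proof of Proposition 3.** Put $\kappa=\mathrm E\sqrt{R/Q}$. By Lemma B.2, the denominator in (2) is $T\bar p\,(1+o(1))$ in parts 1 and 3. It therefore suffices to find the range of $\sum_tw_tB_t$.

Let $\Lambda_t=R_t^{1/4}Q_t^{-3/4}$. This sequence is bounded above and away from zero, and its almost sure limit $\Lambda$ satisfies
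$$Q\Lambda^2=\frac{R}{(Q\Lambda)^2}=\sqrt{R/Q}.\tag{B2}$$

*(Part 1, upper bound.)* Let $\varphi$ be continuously differentiable on $[0,1]$, with $\varphi(0)=0$ and $\varphi'>0$. In Proposition 1, take
$$\psi_{t+1}=\psi_t+q_t\Lambda_t\varphi'(t/T).$$
By Lemma B.2, $\max_{t\le T}|\psi_t/T-Q\Lambda\varphi(t/T)|\to0$ almost surely. Since $s_t^2q_t^2=q_t$, the same lemma and bounded convergence give
$$\frac1T\,\mathrm E\sum_ts_t^2(\psi_{t+1}-\psi_t)^2\to\mathrm E[Q\Lambda^2]\int\varphi'^2=\kappa\int\varphi'^2 .$$

Let $\tilde w$ be any profile, not necessarily normalized. Since $\psi_t\ge N_t/C$, we have $\tilde w(t/T)^2/(\psi_t/T)^2\le C\,\Xi^2$ for $t\ge2$. Lemmas B.1 and B.2 and dominated convergence give
$$T\,\mathrm E\sum_{t\ge2}\frac{\tilde w(t/T)^2r_t}{\psi_t^2}\to\mathrm E\Big[\frac R{(Q\Lambda)^2}\Big]\int\frac{\tilde w^2}{\varphi^2}=\kappa\int\frac{\tilde w^2}{\varphi^2}.$$
By (4), along any sequence of compatible DGPs, one for each $T$,
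$$\limsup_T\Big|\sum_t\tilde w(t/T)B_t\Big|\le\kappa\Big(\int\frac{\tilde w^2}{\varphi^2}\int\varphi'^2\Big)^{1/2}.\tag{B3}$$

Fix such a sequence and define $z_T(u)=\lceil uT\rceil B_{\lceil uT\rceil}$. By (B1), $z_T$ is bounded in $L^2(0,1)$. Every subsequence thus has a further subsequence converging weakly to some $z$. Put $\beta(u)=z(u)/(\kappa u)$. Along that subsequence, for every profile $\tilde w$,
$$\sum_t\tilde w(t/T)B_t=\int_0^1\frac{\tilde w(\lceil uT\rceil/T)}{\lceil uT\rceil/T}\,z_T(u)\,du\to\kappa\int\tilde w\beta,$$
because the first factor of the integrand converges in $L^2$. Then (B3) gives
$$\Big(\int\tilde w\beta\Big)^2\le\int\frac{\tilde w^2}{\varphi^2}\int\varphi'^2 .$$
The ratio $\varphi(u)/u$ is bounded above and away from zero. Both sides are therefore continuous in $\tilde w(u)/u\in L^2$, and by density the inequality holds for $\tilde w=\beta\varphi^2$. This yields (8) for our $\varphi$.

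For a general $\varphi$ with $\varphi(0)=0$ and $\varphi'\in L^2$, use $|\varphi(u)|\le\int_0^u|\varphi'|$, approximate $|\varphi'|$ in $L^2$ by positive continuous functions, and apply Fatou's lemma. Hence $\beta\in\mathcal B$. As $\mathcal B$ is symmetric and the sequence of DGPs was arbitrary,
$$\limsup_T\ \sup\Big|\sum_tw_tB_t\Big|\le\kappa J(w),$$
where the supremum is over compatible DGPs.

*(Part 1, lower bound.)* We first show that $J(w)$ is approached by $\int|w|\beta$ with $\beta\in\mathcal B$ nonnegative and continuous on $[0,1]$. If $\beta\in\mathcal B$, then $\min(|\beta|,n)\in\mathcal B$, so by monotone convergence we may take $0\le\beta\le n$. Choose continuous $\beta_j$ with values in $[0,n]$ that converge to $\beta$ in $L^1$. Since $\varphi(u)^2\le\int\varphi'^2$,
$$\int\beta_j^2\varphi^2\le\big(1+\|\beta_j^2-\beta^2\|_1\big)\int\varphi'^2 .$$
So $\beta_j$ lies in $\mathcal B$ after rescaling by a factor that tends to one.

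Fix a continuous nonnegative $\beta\in\mathcal B$ and $\vartheta\in(0,1)$. Solve
$$\varphi''=-\vartheta^2\beta^2\varphi,\qquad\varphi(0)=0,\quad\varphi'(0)=1 .$$
Suppose $\varphi'$ had a first zero $u_0\in(0,1]$. Integration by parts, followed by (8) applied to $\varphi(\min(u,u_0))$, would give
$$\int_0^{u_0}\varphi'^2=\vartheta^2\int_0^{u_0}\beta^2\varphi^2\le\vartheta^2\int_0^{u_0}\varphi'^2,$$
which is impossible. So $\varphi'>0$ on $[0,1]$. Put $\chi=\varphi/\varphi'$ and $g=\vartheta\beta\chi$. Both are continuous and nonnegative, and $\chi'=1+g^2$ with $\chi(0)=0$.

Apply Lemma B.3 with $\ell_t=g(t/T)\sqrt{Q_t/R_t}$. By Lemma B.2, almost surely and uniformly in $u$,
$$I_{\lceil uT\rceil}/T\to\varepsilon u+(1+\varepsilon)Q\int_0^u(1+g^2)=\varepsilon u+(1+\varepsilon)Q\chi(u).$$
Since $|w_t|\le Ct/T$ and $I_t\ge\varepsilon t$, the terms $T|w_t|\ell_tr_t/I_t$ are uniformly bounded. Also $\sum_t|w_t|t^{-3/2}\to0$. Lemma B.2 and bounded convergence give
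$$L_T\to\mathrm E\Big[\sqrt{QR}\int_0^1\frac{|w(u)|\,g(u)}{\varepsilon u+(1+\varepsilon)Q\chi(u)}\,du\Big].$$
As $\varepsilon\downarrow0$, the right side increases to $\kappa\vartheta\int|w|\beta$. Letting $\vartheta\uparrow1$ and optimizing over $\beta$ proves part 1.

*(Part 2.)* Wirtinger's inequality states that $\int_0^1\varphi^2\le(4/\pi^2)\int_0^1\varphi'^2$ when $\varphi(0)=0$ (Hardy, Littlewood, and Pólya, 1952). So the constant $\pi/2$ belongs to $\mathcal B$, and $J(w)\ge\pi/2$.

Now let $\varphi(u)=\sin(\pi u/2)$ and $w=2\varphi^2$. For $\beta\in\mathcal B$,
$$\int w\beta\le2\Big(\int\varphi^2\int\beta^2\varphi^2\Big)^{1/2}\le2\Big(\frac12\cdot\frac{\pi^2}8\Big)^{1/2}=\frac\pi2 .$$

*(Part 3.)* For the upper bound, take $\psi_{t+1}=\psi_t+q_t\Lambda_tt^{-1/2}$. By Lemma B.2(ii), $\psi_t/\sqrt t\to2Q\Lambda$ almost surely. Also $\psi_t\ge N_t/(C\sqrt t)$, so $t/\psi_t^2\le C\,\Xi^2$. By Lemma B.2(ii), dominated convergence, and (B2),
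$$\frac1{\log T}\,\mathrm E\sum_ts_t^2(\psi_{t+1}-\psi_t)^2\to\kappa,\qquad\frac1{\log T}\,\mathrm E\sum_{t\ge2}\frac{r_t}{\psi_t^2}\to\frac\kappa4 .$$
Thus (4) gives $|\sum_tB_t|\le(\kappa/2+o(1))\log T$, uniformly over compatible DGPs.

For the lower bound, apply Lemma B.3 with $\ell_t=\sqrt{Q_t/R_t}$. Then $I_t/t\to\varepsilon+2(1+\varepsilon)Q$ almost surely, and $t/I_t\le1/\varepsilon$. Since $\sum_tt^{-3/2}<\infty$, Lemma B.2(ii) and bounded convergence give
$$\frac{L_T}{\log T}\to\mathrm E\Big[\frac{\sqrt{QR}}{\varepsilon+2(1+\varepsilon)Q}\Big].$$
The right side tends to $\kappa/2$ as $\varepsilon\downarrow0$. ∎

**Proof of Proposition 4.**

*(Part 1.)* After an affine change of $\alpha$, which may lower its dimension, we can take $\Sigma$ to be the identity. Then $|\lambda_t|^2\le\bar v$. Now $\Delta_t$ and $b_t$ are vectors. Let $V_t$ and $V_t^+$ be the covariance matrices of $\alpha$ given $H_{t-1}$ and given $G_t$. The arguments for Lemma 1 and (A1) give
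$$B_t=\mathrm E[\sqrt{r_t}\,\lambda_t'b_t],\qquad\mathrm E[V_t^+\mid H_{t-1}]=V_t-b_tb_t',$$
and $\mathrm{Cov}(\alpha,e_t\mid G_t)=V_t^+\lambda_t$ on $\{D_t=0\}$.

Fix $n>0$. Let $M_1$ be $n$ times the identity, and define
$$M_{t+1}=M_t+q_t\lambda_t\lambda_t',\qquad\xi_t=q_t\lambda_t'M_t^{-1}\lambda_t .$$
Compare the posterior mean of $\alpha$ given $H_t$ with the predictor $m_t^++\tfrac12q_tM_{t+1}^{-1}\lambda_te_t$, in the quadratic form $M_{t+1}$. This gives
$$\begin{aligned}\mathrm E[\mathrm{tr}(M_{t+1}V_{t+1})\mid G_t]&\le\mathrm{tr}(M_{t+1}V_t^+)-q_t\lambda_t'V_t^+\lambda_t+\tfrac14q_t\lambda_t'M_{t+1}^{-1}\lambda_t\\&\le\mathrm{tr}(M_tV_t^+)+\xi_t/4 .\end{aligned}$$
Put $X=\mathrm E\sum_{t\le T}\xi_t$. Summing as in Proposition 1, and using $\mathrm E\,\mathrm{tr}(M_1V_1)\le nk$,
$$\mathrm E\sum_tb_t'M_tb_t\le nk+X/4 .$$
Since $\lambda_t$ and $M_t$ are functions of $H_{t-1}$, we also have $\mathrm E\sum_tr_t\lambda_t'M_t^{-1}\lambda_t\le\rho^2X$. By Cauchy–Schwarz,
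$$\sum_t|B_t|\le\rho\sqrt{X(nk+X/4)} .$$

It remains to bound $X$. We have $\det M_{t+1}=(1+\xi_t)\det M_t$, $\xi_t\le\bar v/(cn)$, and $\xi_t\le(1+\xi_t)\log(1+\xi_t)$. The eigenvalues of $M_{T+1}$ are at most $n+T\bar v/c$. Hence
$$X\le\Big(1+\frac{\bar v}{cn}\Big)\,k\log\Big(1+\frac{T\bar v}{cn}\Big).$$
Divide the bound on $\sum_t|B_t|$ by $\log T$, let $T\to\infty$, and then let $n\to\infty$.

*(Part 2.)* Here $D_2,D_3,\dots$ are independent and identically distributed, $Q=(1-p)/s^2$, and $R=p/(1-p)$. Part 1 with $\rho=\sqrt{R/Q}=pK$ gives the upper bound.

For the lower bound, draw the $k$ coordinates of $\alpha$ independently from $\nu_0$, with $\eta^2\le\bar v$. Let $\lambda_t$ select the coordinate whose index is congruent to $t$ modulo $k$. In period $t$, apply both reweighting steps of Lemma 2 to that coordinate only. The posterior remains a product over coordinates, the observed distribution remains $P$, and Assumption 4 holds.

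The posterior of the selected coordinate contains factors only from periods $j\equiv t\pmod k$. So (6) holds for that coordinate, and (7) and Lemma B.3 hold with the sums over $j<t$ restricted to those periods. With $\ell_t=\sqrt{Q/R}$, the law of large numbers gives $I_t/t\to\varepsilon+2(1+\varepsilon)Q/k$. Therefore
$$\frac{L_T}{\log T}\to\frac{\sqrt{QR}}{\varepsilon+2(1+\varepsilon)Q/k},$$
which tends to $k\rho/2$ as $\varepsilon\downarrow0$. Dividing by $\sum_t\mathrm ED_t=(T-1)p$ completes the proof. ∎

## References

Arellano, M., and S. Bond (1991): "Some Tests of Specification for Panel Data: Monte Carlo Evidence and an Application to Employment Equations," *Review of Economic Studies*, 58, 277–297.

Arkhangelsky, D., and D. Hirshberg (2023): "Large-Sample Properties of the Synthetic Control Method under Selection on Unobservables," arXiv:2311.13575.

Beesack, P. R. (1961): "Hardy's Inequality and Its Extensions," *Pacific Journal of Mathematics*, 11, 39–61.

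Bica, I., A. M. Alaa, and M. van der Schaar (2020): "Time Series Deconfounder: Estimating Treatment Effects over Time in the Presence of Hidden Confounders," arXiv:1902.00450.

Bonhomme, S. (2025): "Back to Feedback: Dynamics and Heterogeneity in Panel Data," arXiv:2512.17576.

Chamberlain, G. (2022): "Feedback in Panel Data Models," *Journal of Econometrics*, 226, 4–20.

Chernozhukov, V., I. Fernández-Val, J. Hahn, and W. Newey (2013): "Average and Quantile Effects in Nonseparable Panel Models," *Econometrica*, 81, 535–580.

Gill, R. D., and B. Y. Levit (1995): "Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound," *Bernoulli*, 1, 59–79.

Hardy, G. H., J. E. Littlewood, and G. Pólya (1952): *Inequalities*, 2nd ed., Cambridge University Press.

Hatt, T., and S. Feuerriegel (2021): "Sequential Deconfounding for Causal Inference with Unobserved Confounders," arXiv:2104.09323.

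Kyle, A. S. (1985): "Continuous Auctions and Insider Trading," *Econometrica*, 53, 1315–1335.

Lai, T. L., and C. Z. Wei (1982): "Least Squares Estimates in Stochastic Regression Models with Applications to Identification and Control of Dynamic Systems," *Annals of Statistics*, 10, 154–166.

Marx, P., E. Tamer, and X. Tang (2024): "Heterogeneous Treatment Effects via Dynamic Panel Data Methods," arXiv:2410.19060.

Mertens, J.-F., and S. Zamir (1977): "The Maximal Variation of a Bounded Martingale," *Israel Journal of Mathematics*, 27, 252–276.

Namkoong, H., R. Keramati, S. Yadlowsky, and E. Brunskill (2020): "Off-policy Policy Evaluation for Sequential Decisions under Unobserved Confounding," arXiv:2003.05623.

Nickell, S. (1981): "Biases in Dynamic Models with Fixed Effects," *Econometrica*, 49, 1417–1426.

Robins, J. (1986): "A New Approach to Causal Inference in Mortality Studies with a Sustained Exposure Period," *Mathematical Modelling*, 7, 1393–1512.

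Tan, Z. (2023): "Sensitivity Models and Bounds under Sequential Unmeasured Confounding in Longitudinal Studies," arXiv:2308.15725.

Wang, Y., and Y. Xu (2026): "Design-Robust Estimators for Causal Panel Analysis," arXiv:2612.19704.

Zhang, W. (2026): "Causal Inference under Dynamic Selection and Latent Heterogeneity," arXiv:2609.17170.
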